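\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\Bc}{\mathsf{B}^{c}}
\newcommand{\Bci}{\mathsf{B}^{c}_{\infty}}
\newcommand{\Bq}{\mathsf{B}^{q}}
\newcommand{\er}{\mathsf{e}}

\begin{document}
\title{On Auxiliary Quantum Systems in Classical Secret Key Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secret key capacity of a finite classical source is not known in general, and the standard upper bounds on it are infima over an auxiliary classical receiver. We show that the strongest of these bounds, due to Gohari and Anantharam, can be loose by an unbounded factor even after regularization: for every $\epsilon>0$ there is a finite source, with alphabets depending on $\epsilon$, whose capacity is at most $\epsilon$ while the regularized bound is at least $1/\epsilon$. We find the capacities of these sources exactly. Although nothing in the problem is quantum, the tight converse is obtained by conditioning on an auxiliary quantum register. A strict gap already occurs for a source with alphabets of sizes $7$, $6$ and $3$, where the register is one qubit. Finally, we give a fixed classical source for which the infimum over quantum registers equals the capacity but is not attained in any finite dimension.
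\end{abstract}

\section{Introduction}
Many converse proofs in information theory begin by adding a terminal that is not part of the problem. The observation of this auxiliary receiver is chosen by whoever writes the proof, and each choice yields a valid bound~\cite{GA,GN}. The receiver need not be implementable by the parties. What the proof usually asks of it is that conditional mutual information be non-negative and obey the chain rule. Quantum registers meet both requirements. So they may be used as auxiliary receivers even when the sources, the channels and the codes are all classical.

Beigi and Gohari~\cite{BG} proved that conditioning on a quantum register is strictly richer than conditioning on a random variable. Using a Kochen--Specker set, they found classical variables $X_1,\dots,X_m$ and a register $\bF$ such that no classical variable in place of $\bF$ reproduces the entropies $H(X_i|\bF)$. They also asked whether the dimension of such registers can be bounded. More has been learned recently. Stav~\cite{Stav} established a strict hierarchy of dimensions on three input letters. Sun~\cite{Sun} and Fanizza~\cite{Fanizza} showed that the Zhang--Yeung inequality can fail under quantum conditioning. Optimizers of finite dimension need not exist for squashed entanglement~\cite{AS} or for the quantum information bottleneck~\cite{Wolff}.

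In these works the richness of quantum conditioning is an obstacle, since it prevents classical tools from being carried over to quantum problems. Here we put it to use in the opposite direction. We determine the capacities of purely classical sources by means of a quantum auxiliary receiver, and we prove that the known bounds with a classical auxiliary receiver cannot reach them.

\subsection{Auxiliary receivers in classical key agreement}
In the source model of Maurer~\cite{Maurer} and Ahlswede and Csisz\'ar~\cite{AC}, Alice, Bob and Eve observe i.i.d.\ copies of $X$, $Y$ and $Z$ with law $p(x,y,z)$. Alice and Bob talk over a public channel for any number of rounds, and then output a common key about which Eve should know almost nothing. The largest rate of such a key is the secret key capacity $\SK(p)$. No formula for it is known.

The upper bounds have been improved in several steps. The first was $I(X;Y|Z)$. Maurer and Wolf~\cite{MW} allowed Eve to degrade $Z$ before the conditioning, which gives the intrinsic information. Renner and Wolf~\cite{RW} allowed her to receive extra information, charged at its entropy. Gohari and Anantharam~\cite{GA} replaced Eve by an arbitrary classical receiver $J$, and charged only for the advantage of $J$ over $Z$. Their bound, which we denote by $\Bc(p)$, is at least as strong as the earlier ones. It can also be applied to blocks of source symbols, and optimizing over the block length gives a regularized bound $\Bci(p)\le \Bc(p)$.

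\begin{problem}
Does $\Bc(p)$, or at least $\Bci(p)$, equal the secret key capacity of every finite source? If not, does it approximate the capacity within a constant factor?
\end{problem}

Abin and Gohari~\cite{AG} evaluated $\Bc$ for a class of sources, and conjectured that it is loose for binary sources with $Z=X\oplus Y$. We do not decide that conjecture, but we answer both questions of Problem~1 in the negative using other sources. We are not aware of an earlier proof that $\Bc$ is loose.

If Eve is allowed to degrade $Z$ into a quantum register $\bF$, then $I(X;Y|\bF)$ is again an upper bound on the capacity. This is a special case of a bound of Christandl et al.~\cite{CEHHOR}. We write $\Bq(p)$ for its infimum over $\bF$.

\begin{problem}
Is there a classical source for which $\Bq(p)$ is smaller than $\Bci(p)$? If so, can the dimension of $\bF$ be bounded?
\end{problem}

The separation in~\cite{BG} does not answer Problem~2. The competing classical receiver may depend on $X$ and $Y$ as well as on $Z$, and it may act on blocks of any length. Moreover, if a finite-dimensional register makes $I(X;Y|\bF)$ vanish, then so does a classical variable obtained by measuring it~\cite{HJPW}. So the most natural way for a register to certify a capacity, by making $X$ and $Y$ conditionally independent, gives no advantage.

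\subsection{A new construction}
Our sources get around the last difficulty by making $\bF$ satisfy several Markov conditions, for which the required measurements are incompatible. We outline the two ingredients and then the results.

\medskip\noindent
\textbf{A constraint that only operators can meet:}
Alice and Bob receive two weakly correlated bits in one of three settings. Eve holds a ternary symbol and does not know the setting. In each setting the bits become independent once a suitable binary variable is given. We choose the distribution so that, if Eve could produce the three binary variables together, their sum would have to be $3/2$. Three numbers in $\{0,1\}$ cannot have this sum, but three projections on a qubit can. The same configuration appears in Spekkens' proof of contextuality for a qubit~\cite{Spekkens}.

\medskip\noindent
\textbf{Hiding the setting from Alice and Bob:}
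If both parties knew the setting, it would itself be a secret key, and its entropy would dominate the effect we are after. We therefore run many copies of the experiment. Each party takes part in a large number of them, as determined by a private label. The two labels are almost independent, yet they always select exactly one common experiment. This calls for a nearly complete bipartite graph that splits into induced matchings. Such graphs are known from~\cite{BLM,AMS}, and we need only an elementary one.

\medskip\noindent
\textbf{Quantum conditioning gives a stronger classical converse:}
For every power $m$ of three, Theorem~\ref{thm:main} provides a finite source with
\[
\SK(p)=\Bq(p)=2\log\frac{m}{m-1},\qquad\qquad \Bci(p)\ge \frac{1}{21600}.
\]
The capacity tends to zero with $m$, and the classical bound does not. By taking tensor powers, the capacity can be made as small, and the classical bound as large, as one wishes. These sources have large alphabets. Theorem~\ref{thm:small} gives a strict gap with alphabets of sizes $7$, $6$ and $3$ and a single qubit. Theorem~\ref{thm:dim} answers the second question of Problem~2: for one source with alphabets of sizes $11$, $10$ and $5$, the bound $\Bq$ is tight and no register of finite dimension attains it.

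\subsection{Organization of the paper}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:bounds} defines the capacity and the two kinds of upper bound. Section~\ref{sec:main} contains the construction and the main results. Section~\ref{sec:dim} deals with the dimension of the register. Quoted results and two of the proofs are in the Appendix.

\section{Notations}\label{sec:notation}
Ordinary capital letters denote classical random variables, and $\bF$ denotes a quantum register of finite dimension. Sources have finite alphabets, while auxiliary classical variables may have any alphabet. We write $X^n=X_1\dots X_n$ for i.i.d.\ copies of $X$, and $X_{\mathcal R}=(X_\ell)_{\ell\in\mathcal R}$ for a subset $\mathcal R$ of $[n]=\{1,\dots,n\}$. The law of $n$ copies of a source $p$ is $p^{\otimes n}$.

Entropy $H$, mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are measured in bits, and are the von Neumann quantities when a register is involved. The identity operator is $\Id$, and $\|\cdot\|_1$ is the $\ell_1$ or trace norm. The Markov chain $XY-Z-\bF$ means that $\bF$ is prepared in a state $\rho_z$ depending only on the value of $Z$.

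We use the following consequence of the chain rule. If $S$ is a function of $X$ and $T$ is a function of $Y$, then for any classical or quantum $W$,
\begin{equation}\label{eq:chain}
I(X;Y|W)\ \ge\ I(S;T|W)+I(X;Y|STW).
\end{equation}

\section{Upper bounds on the secret key capacity}\label{sec:bounds}
In a protocol of block length $n$, Alice holds $X^n$, Bob holds $Y^n$, and each has independent private randomness. They exchange finitely many public messages, each a function of the sender's data and of the earlier messages. Let $\Theta$ be the transcript. They then output keys $K_A$ and $K_B$ in a set of size $2^{O(n)}$. A rate $R$ is achievable if some sequence of protocols has
\[
\Pr[K_A\ne K_B]\to0,\qquad \frac1n I(K_A;Z^n\Theta)\to0,\qquad \liminf_{n\to\infty}\frac1nH(K_A)\ge R .
\]
The supremum of achievable rates is $\SK(p)$. From the definition, $\SK(p^{\otimes r})=r\,\SK(p)$.

\medskip\noindent
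\textbf{Classical case (with an auxiliary random variable):}
For a random variable $J$ jointly distributed with $X,Y,Z$, define
\[
\Delta(J)=\sup_{UV-XY-JZ}\ I(V;J|U)-I(V;Z|U)\ \ge 0 .
\]

\begin{theorem}[\cite{GA}]\label{thm:GA}
For every finite source,
\[
\SK(p)\ \le\ \Bc(p):=\inf_{p(j|x,y,z)}\ I(X;Y|J)+\Delta(J).
\]
\end{theorem}

Since $\Delta(J)\le I(XY;J|Z)$, the number $\Bc(p)$ is at most the intrinsic information of~\cite{MW} and the reduced intrinsic information of~\cite{RW}. Applying the theorem to blocks gives
\[
\SK(p)\ \le\ \Bci(p):=\inf_{n\ge1}\frac1n\,\Bc(p^{\otimes n}).
\]
When $J$ is a receiver for $p^{\otimes n}$ we write $\Delta_n(J)$ for its penalty, computed with $X^n,Y^n,Z^n$.

\begin{remark}
Two natural ways of using several classical receivers do not lead below $\Bc$. One may pass from $Z$ to $J$ through intermediate receivers and add the penalties, but this sum is at least $\Delta(J)$. One may also take $J_1,\dots,J_r$ together and charge
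\[
\max_i I(X;Y|J_i)+\sup_{U,V}\ \min_i\big[I(V;J_i|U)-I(V;Z|U)\big].
\]
By time-sharing in $U$, the vectors of bracketed terms form a convex set. Exchanging the supremum and the minimum, as in~\cite{BG}, turns the second term into $\Delta(Q,J_Q)$ for some independent random index $Q$. The first term is at least $I(X;Y|Q J_Q)$.
\end{remark}

\noindent
\textbf{Quantum case (with an auxiliary register):}
The source, the protocols and the eavesdropper remain classical. Only the auxiliary receiver changes.

\begin{theorem}[\cite{CEHHOR}]\label{thm:quantum}
For every finite source,
\[
\SK(p)\ \le\ \Bq(p):=\inf_{XY-Z-\bF} I(X;Y|\bF).
\]
\end{theorem}

For completeness, the short proof is given in Appendix~\ref{app:converse}.

\section{Quantum conditioning in a classical converse}\label{sec:main}
For $0\le\theta\le 3/2$, let $w_\theta$ be the following distribution of two signs $A,B\in\{+1,-1\}$:
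\[
w_\theta(+,+)=\frac{9+16\theta}{64},\qquad w_\theta(+,-)=w_\theta(-,+)=\frac{15}{64},\qquad w_\theta(-,-)=\frac{25-16\theta}{64}.
\]
It is affine in $\theta$. For $\theta\in\{0,1\}$ it is a product, $w_\theta(a,b)=\mu_\theta(a)\mu_\theta(b)$, where $\mu_0(+)=3/8$ and $\mu_1(+)=5/8$. The law of the difference $A-B$ does not depend on $\theta$, and under $w_\theta$,
\begin{equation}\label{eq:moments}
\Ex[AB]=\frac1{16},\qquad \Ex[A]=\Ex[B]=\frac{2\theta-1}{4}.
\end{equation}

Fix an integer $k\ge2$ and a real number $\alpha\in(1,3/2]$. In the \emph{basic experiment}, a setting $N$ and a symbol $E$ are independent and uniform on $[k]$. The pair $(A,B)$ has law $w_\alpha$ if $E=N$, and law $w_0$ otherwise. Given $N$ alone, or given $E$ alone, it has law $w_{\alpha/k}$. It follows that each of the two variables
\begin{equation}\label{eq:V}
V^{(1)}=(N,\ A-B),\qquad\qquad V^{(2)}=A
\end{equation}
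is independent of $E$.

Our sources are assembled from copies of this experiment. Let $p(s,t)$ be a distribution of two finite \emph{labels} $S,T$. An \emph{induced $k$-matching} is a list $\gamma=\big((s_1,t_1),\dots,(s_k,t_k)\big)$ such that $p(s_i,t_j)>0$ if and only if $i=j$.

\begin{definition}\label{def:source}
Let $\Gamma$ be a set of induced $k$-matchings. The \emph{labelled source} given by $p(s,t)$, $\Gamma$ and $\alpha$ is generated as follows. Draw $(S,T)$ from $p(s,t)$. Independently, draw $Z=(Z_\gamma)_{\gamma\in\Gamma}$ with independent coordinates uniform on $[k]$. Then treat each $\gamma=\big((s_1,t_1),\dots,(s_k,t_k)\big)$ independently:
\begin{itemize}
\item If $S=s_i$ or $T=t_i$ for some $i$, draw $(A_\gamma,B_\gamma)$ from $w_\alpha$ when $Z_\gamma=i$, and from $w_0$ otherwise. There is at most one such $i$, because $\gamma$ is induced.
\item Give $A_\gamma$ to Alice if $S=s_i$, and give $B_\gamma$ to Bob if $T=t_i$.
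\end{itemize}
The variable $X$ consists of $S$ and the signs given to Alice. The variable $Y$ consists of $T$ and the signs given to Bob. Eve observes $Z$.
\end{definition}

\begin{definition}
The pair $(k,\alpha)$ is \emph{admissible} if there are numbers $\alpha'\in(1,3/2]$, equal or arbitrarily close to $\alpha$, for which $\alpha'\Id$ is a sum of $k$ orthogonal projections on a non-zero space of finite dimension.
\end{definition}

\noindent\textbf{Example.}
The projections onto the vectors $\big(\cos\frac{\pi i}{3},\sin\frac{\pi i}{3}\big)$, $i=1,2,3$, add up to $\frac32\Id$. So $(3,3/2)$ is admissible.

\medskip
Set
\[
c_{k,\alpha}=\frac{(\alpha-1)^2}{300\,k^2}.
\]
Our first main result gives the capacity of every labelled source with admissible parameters, and shows that the classical bound can be far from it.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[\rm(a)] If $(k,\alpha)$ is admissible, then every labelled source with these parameters satisfies
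\[
\SK(p)=\Bq(p)=I(S;T).
\]
\item[\rm(b)] For each $m\in\{3,9,27,\dots\}$ there is a labelled source with $(k,\alpha)=(3,3/2)$ such that
\[
\SK(p)=\Bq(p)=2\log\frac m{m-1},\qquad\qquad \Bci(p)\ge\frac1{21600}.
\]
Consequently, for every $\epsilon>0$ there is a finite source with
\[
\SK(p)=\Bq(p)\le\epsilon\qquad\text{and}\qquad \Bc(p)\ge\Bci(p)\ge 1/\epsilon .
\]
\end{enumerate}
\end{theorem}

The second main result concerns a labelled source with only one matching. Let $T$ be uniform on $[k]$, and let $S$ be the output of an erasure channel with input $T$ and erasure probability $1/2$. Let $\Gamma$ consist of the matching $\big((1,1),\dots,(k,k)\big)$. We call this the \emph{erasure source}. In terms of the basic experiment,
\[
Z=E,\qquad Y=(N,B),\qquad X=\begin{cases}(N,A)&\text{with probability }1/2,\\ \er&\text{with probability }1/2,\end{cases}
\]
where the erasure is independent of $(N,E,A,B)$. The alphabets of $X,Y,Z$ have sizes $2k+1$, $2k$ and $k$.

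\begin{theorem}\label{thm:small}
For every admissible $(k,\alpha)$, the erasure source satisfies
\[
\SK(p)=\Bq(p)=\tfrac12\log k\ <\ \Bci(p).
\]
For $(k,\alpha)=(3,3/2)$ the infimum defining $\Bq(p)$ is attained by one qubit.
\end{theorem}

Theorem~\ref{thm:small} is proved in Appendix~\ref{app:small}. The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Proof of part (a) of Theorem~\ref{thm:main}}
The labels are independent of $Z$, so Lemma~\ref{lem:achieve} of Appendix~\ref{app:known} gives $\SK(p)\ge I(S;T)$. By Theorem~\ref{thm:quantum} it remains to prove $\Bq(p)\le I(S;T)$.

\medskip\noindent
\textbf{The register for one experiment:}
Suppose first that there are projections with $P_1+\dots+P_k=\alpha\Id$ in some dimension $d$. We may assume that they have equal traces. If they do not, replace $P_i$ by $\bigoplus_{j=1}^k P_{i+j}$, with indices modulo $k$. Then $\rho_e=\frac{k}{\alpha d}P_e$ is a state for each $e\in[k]$, and $\frac1k\sum_e\rho_e=\Id/d$. Define
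\[
M_{i,a}=\mu_0(a)(\Id-P_i)+\mu_1(a)P_i .
\]
For fixed $i$ these two operators are positive definite, commute, and add up to $\Id$.

In the basic experiment, prepare $\rho_E$. Given $N=i$, the unnormalized state that accompanies the outcome $(a,b)$ is
\begin{align}
\frac1k\Big[w_0(a,b)\sum_e\rho_e+\big(w_\alpha(a,b)-w_0(a,b)\big)\rho_i\Big]
&=\frac1d\Big[w_0(a,b)\,\Id+\big(w_1(a,b)-w_0(a,b)\big)P_i\Big]\nonumber\\
&=\frac1d\,M_{i,a}M_{i,b}.\label{eq:factor}
\end{align}
The first equality uses $w_\alpha-w_0=\alpha(w_1-w_0)$. The second uses $P_i^2=P_i$ and the product form of $w_0$ and $w_1$.

\medskip\noindent
\textbf{The register for the whole source:}
Given $Z=z$, prepare $\bF$ in the state $\bigotimes_{\gamma\in\Gamma}\rho_{z_\gamma}$, of dimension $d_*=d^{|\Gamma|}$. For a value $x$ with label $s$, define an operator $G_x$ as a tensor product over $\gamma$. Its factor at $\gamma$ is $M_{i,a_\gamma}$ if $s=s_i$ in that matching, and $\Id$ if $s$ does not occur in it. For a value $y$ with label $t$, define $G'_y$ in the same way from Bob's signs. Summing $G_x$ over the signs with the label fixed gives $\Id$, and likewise for $G'_y$.

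Let $p(s,t)>0$. If $G_x$ and $G'_y$ both act non-trivially at some $\gamma$, then they use the same index $i$, because $\gamma$ is induced. Hence $G_x$ and $G'_y$ commute.

Let $\sigma_{xy}=\sum_z p(x,y,z)\bigotimes_\gamma\rho_{z_\gamma}$, and let $\sigma_x$, $\sigma_y$, $\sigma$ be its sums over $y$, over $x$, and over both. Given the labels, the experiments are independent. Apply~\eqref{eq:factor} to each of them, summing over any sign that is not handed out. This yields
\[
\sigma_{xy}=\frac{p(s,t)}{d_*}\,G_xG'_y,\qquad \sigma_x=\frac{p(s)}{d_*}\,G_x,\qquad \sigma_y=\frac{p(t)}{d_*}\,G'_y,\qquad \sigma=\frac{\Id}{d_*}.
\]
Whenever $p(s,t)>0$ we have $\log(G_xG'_y)=\log G_x+\log G'_y$. Summing over these pairs,
\begin{align*}
I(X;Y|\bF)&=\sum_{x,y}\tr\Big[\sigma_{xy}\big(\log\sigma_{xy}-\log\sigma_x-\log\sigma_y+\log\sigma\big)\Big]\\
&=\sum_{x,y}\tr[\sigma_{xy}]\,\log\frac{p(s,t)}{p(s)p(t)}\ =\ I(S;T).
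\end{align*}

\noindent
\textbf{Passing to the limit:}
For a general admissible pair, let $\alpha'\to\alpha$ along values for which the projections exist. Let $p'$ be the source with the same $p(s,t)$ and $\Gamma$ and with parameter $\alpha'$. Apply the channel $Z\to\bF$ designed for $p'$ to both sources. The two resulting states of $XY\bF$ are at distance at most $\|p-p'\|_1$, which tends to zero. By Lemma~\ref{lem:AF}, the quantity $I(X;Y|\bF)=H(X|\bF)-H(X|Y\bF)$ has a modulus of continuity that does not depend on $\dim\bF$. So its value for $p$ tends to $I(S;T)$. This proves part (a).

\subsection{Proof of part (b) of Theorem~\ref{thm:main}}
We first show that a classical variable cannot do in the basic experiment what the register does in~\eqref{eq:factor}. We then extend this obstruction to receivers acting on blocks, and finally choose the labels.

\medskip\noindent
\textbf{The classical obstruction:}
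The register above is independent of $V^{(1)}$ and of $V^{(2)}$, since it is generated from $E$. It also makes $A$ and $B$ independent given $N$. No classical variable can come close to having all three properties.

\begin{lemma}\label{lem:obstruction}
Let $(N,A,B)$ be as in the basic experiment. For every classical random variable $C$ jointly distributed with them,
\[
I(A;B|NC)+\max\big\{I(V^{(1)};C),\ I(V^{(2)};C)\big\}\ \ge\ c_{k,\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\bar q$ be the law of $(N,A,B)$, and let $q$ be its conditional law given a value of $C$. Put $r(i,a,b)=q(i)q(a|i)q(b|i)$, and
\[
\delta_0=\|q-r\|_1,\qquad \delta_1=\|q_{V^{(1)}}-\bar q_{V^{(1)}}\|_1,\qquad \delta_2=\|q_A-\bar q_A\|_1=\big|\Ex_q[A]-\Ex_{\bar q}[A]\big| .
\]
Let $\eta_i$ be the contribution of the outcomes with $N=i$ to $\|r_{V^{(1)}}-\bar q_{V^{(1)}}\|_1$. Then $\sum_i\eta_i\le\delta_0+\delta_1$ and $|q(i)-1/k|\le\eta_i$. Set $a_i=\Ex_q[A|N=i]$, with $a_i=0$ if $q(i)=0$.

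Consider the function
\[
f_i=\mathbf 1\{N=i\}\Big(AB-\frac1{16}+a_i(A-B)\Big).
\]
It is a function of $V^{(1)}$, because $AB=1-(A-B)^2/2$. By~\eqref{eq:moments} its mean under $\bar q$ is zero. Its mean under $r$ is $q(i)(a_i^2-\frac1{16})$. Also $|f_i|\le\frac{17}{16}+2|a_i|\le\frac{17}4\big(|a_i|+\frac14\big)$. Comparing the two means and dividing by $|a_i|+\frac14$ gives
\[
q(i)\,\Big||a_i|-\frac14\Big|\le\frac{17}{4}\eta_i,\qquad\text{and hence}\qquad \Big|\,q(i)|a_i|-\frac1{4k}\Big|\le\frac92\eta_i .
\]
Thus each term of $\Ex_q[A]=\sum_i q(i)a_i$ is close to $\pm\frac1{4k}$, and $\Ex_q[A]$ is within $\frac92(\delta_0+\delta_1)$ of $\frac{2j-k}{4k}$ for some integer $j$. On the other hand, $\Ex_{\bar q}[A]=\frac{2\alpha-k}{4k}$ by~\eqref{eq:moments}, and $|j-\alpha|\ge\alpha-1$. Therefore
\[
\frac{\alpha-1}{2k}\ \le\ \frac92\delta_0+\frac92\delta_1+\delta_2 .
\]

Now average over $C$. Let $I_0=I(A;B|NC)$, and let $I_1$ be the maximum in the statement. By Pinsker's inequality and concavity of the square root, the mean of $\delta_0$ is at most $\sqrt{2I_0\ln2}$, and the means of $\delta_1$ and $\delta_2$ are at most $\sqrt{2I_1\ln 2}$. By the Cauchy--Schwarz inequality,
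\[
\frac{\alpha-1}{2k}\le\sqrt{2\ln2}\,\Big(\frac92\sqrt{I_0}+\frac{11}2\sqrt{I_1}\Big)\le\sqrt{101\,(I_0+I_1)\ln2}.
\]
Since $404\ln2<300$, the lemma follows.
\end{proof}

\noindent
\textbf{From blocks to single letters:}
A receiver with a small penalty knows little about variables that are independent of $Z$. The next lemma retains this property when a block is broken into letters. It holds for any finite source.

\begin{lemma}\label{lem:single}
Let $J$ be a classical random variable jointly distributed with $(X^n,Y^n,Z^n)$. There are classical random variables $W_1,\dots,W_n$, each jointly distributed with one copy of $(X,Y)$, such that
\begin{equation}\label{eq:single1}
\sum_{j=1}^n I(X;Y|W_j)\le I(X^n;Y^n|J),
\end{equation}
and such that for all functions $U,V$ of $(X,Y)$ with $I(V;Z|U)=0$,
\begin{equation}\label{eq:single2}
I(V;W_j|U)\le\frac{\Delta_n(J)}{n-j+1}.
\end{equation}
\end{lemma}

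\begin{proof}
Let $\Pi$ be an independent uniformly random permutation of $[n]$. For the $j$-th variable take $(X,Y)=(X_{\Pi(j)},Y_{\Pi(j)})$ and
\[
W_j=(\Pi,J,X_{\mathcal R},Y_{\mathcal R}),\qquad \mathcal R=\{\Pi(1),\dots,\Pi(j-1)\}.
\]
Repeated use of~\eqref{eq:chain} gives $I(X^n;Y^n|J)\ge\sum_j I(X_j;Y_j|JX^{j-1}Y^{j-1})$, and the same holds in every order of the letters. Averaging over the order proves~\eqref{eq:single1}.

For~\eqref{eq:single2}, fix a set $\mathcal R$ of size $j-1$. Let $\mathcal K$ be its complement and let $O=(X_{\mathcal R},Y_{\mathcal R})$. The letters are independent, so $I(V_{\mathcal K};Z^n|OU_{\mathcal K})=0$. Use the pair $\big((O,U_{\mathcal K}),V_{\mathcal K}\big)$ in the definition of the penalty:
\begin{align*}
\Delta_n(J)\ \ge\ I(V_{\mathcal K};J|OU_{\mathcal K})
&=\sum_{\ell\in\mathcal K}H(V_\ell|U_\ell)-H(V_{\mathcal K}|JOU_{\mathcal K})\\
&\ge\sum_{\ell\in\mathcal K}\big[H(V_\ell|U_\ell)-H(V_\ell|JOU_\ell)\big]
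=\sum_{\ell\in\mathcal K}I(V_\ell;JO|U_\ell).
\end{align*}
Given $\mathcal R$, the index $\Pi(j)$ is uniform on $\mathcal K$. Dividing by $|\mathcal K|=n-j+1$ and averaging over $\mathcal R$ gives~\eqref{eq:single2}.
\end{proof}

\noindent
\textbf{A lower bound that does not depend on the size of the graph:}
Consider a labelled source in which $p(s,t)$ is uniform on its support and the matchings in $\Gamma$ partition this support. We claim that
\begin{equation}\label{eq:uniform}
\Bci(p)\ \ge\ \tfrac12\,c_{k,\alpha}.
\end{equation}

Let $U$ be the matching that contains $(S,T)$, let $N$ be the position of $(S,T)$ in it, and let $(A,B)=(A_U,B_U)$. All of these are functions of $(X,Y)$. Given $U=\gamma$, the tuple $(N,Z_\gamma,A,B)$ is the basic experiment, and it is independent of the other coordinates of $Z$. Hence $(N,A,B)$ is independent of $U$, and the variables~\eqref{eq:V} satisfy $I(V^{(1)};Z|U)=I(V^{(2)};Z|U)=0$.

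Take any $n$ and any classical receiver $J$ for $p^{\otimes n}$. Let $W_j$ be given by Lemma~\ref{lem:single}, and put $C_j=(W_j,U)$. The pairs $(U,N)$ and $(S,T)$ determine each other, so by~\eqref{eq:chain},
\[
I(A;B|NC_j)=I(A;B|STW_j)\le I(X;Y|STW_j)\le I(X;Y|W_j).
\]
By~\eqref{eq:single2}, for $l=1,2$,
\[
I(V^{(l)};C_j)=I(V^{(l)};W_j|U)\le\frac{\Delta_n(J)}{n-j+1}.
\]
Lemma~\ref{lem:obstruction} therefore gives
\[
I(X;Y|W_j)+\frac{\Delta_n(J)}{n-j+1}\ \ge\ c_{k,\alpha}.
\]
Sum this over $j\le\lceil n/2\rceil$. In that range $n-j+1\ge\lceil n/2\rceil$. Together with~\eqref{eq:single1}, we obtain
\[
I(X^n;Y^n|J)+\Delta_n(J)\ \ge\ \frac n2\,c_{k,\alpha},
\]
which proves~\eqref{eq:uniform}.

\medskip\noindent
\textbf{Almost independent labels:}
Let $m$ be a power of three. Take both labels in $\mathrm{GF}(m)^2$, and let $(S,T)$ be uniform on the pairs $(s,t)$ for which both coordinates of $t-s$ are non-zero. The marginals are uniform, so
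\[
I(S;T)=\log\frac{m^4}{m^2(m-1)^2}=2\log\frac m{m-1}.
\]
For a pair in the support write $t-s=(u_1,u_2)$ and $v=(u_1,-u_2)$. Form the triple
\[
(s,t),\qquad (s+v,\,t+v),\qquad (s-v,\,t-v).
\]
Its three members have the same difference, and therefore the same $v$. As the field has characteristic three, these triples partition the support. If we combine the left label of one member with the right label of another, the difference becomes $(u_1,u_2)\pm v$. This is $(2u_1,0)$ or $(0,2u_2)$, so the combined pair is outside the support. Each triple is thus an induced $3$-matching.

Let $\Gamma$ consist of these triples, each in one fixed order, and take $\alpha=3/2$. Part (a) gives the capacity. Inequality~\eqref{eq:uniform} gives $\Bci(p)\ge\frac12c_{3,3/2}=1/21600$.

For the last assertion, product registers show that $\Bq(p^{\otimes r})\le r\,\Bq(p)$. Hence
\[
\SK(p^{\otimes r})=\Bq(p^{\otimes r})=2r\log\frac m{m-1},\qquad\qquad \Bci(p^{\otimes r})\ge r\,\Bci(p)\ge\frac r{21600}.
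\]
Choose $r\ge21600/\epsilon$, and then $m$ so large that the capacity is at most $\epsilon$. This completes the proof.

\section{Dimension bounds and the secret key capacity}\label{sec:dim}
The registers in Theorem~\ref{thm:main}(b) grow with the source. We now show that, even for fixed alphabets, no bound on the dimension preserves the tight converse. We use sums of five projections, an idea that Dykema, Paulsen and Prakash~\cite{DPP} applied to quantum correlations.

\begin{theorem}\label{thm:dim}
Let $k=5$ and $7/5\le\alpha\le3/2$. The erasure source, whose alphabets have sizes $11$, $10$ and $5$, satisfies
\[
\SK(p)=\Bq(p)=\tfrac12\log5<\Bci(p).
\]
The infimum defining $\Bq(p)$ is attained in finite dimension if and only if $\alpha$ is rational. In that case every optimal register has dimension at least the denominator of $\alpha$ in lowest terms. In particular, no optimal register of finite dimension exists for $\alpha=\sqrt2$.
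\end{theorem}

\begin{proof}
By Lemma~\ref{lem:KRS} the pair $(5,\alpha)$ is admissible, so the displayed relations follow from Theorem~\ref{thm:small}. For rational $\alpha$, the same lemma and the proof of Theorem~\ref{thm:main}(a) provide an optimal register.

Conversely, let $\bF$ be any register, given by states $\rho_1,\dots,\rho_k$. The erasure is independent of the experiment, and $N$ is independent of $\bF$. Therefore
\[
I(X;Y|\bF)=\tfrac12 I(NA;NB|\bF)=\tfrac12\log k+\tfrac12 I(A;B|N\bF).
\]
If $\bF$ is optimal, then $I(A;B|\bF,N=i)=0$ for every $i$.

Restrict to the support of $\sigma=\frac1k\sum_e\rho_e$, and let $d$ be its dimension. Define
\[
P_i=\frac\alpha k\,\sigma^{-1/2}\rho_i\,\sigma^{-1/2},\qquad\text{so that}\qquad \sum_iP_i=\alpha\Id .
\]
Fix $i$, and let $\tau_{ab}$ be the unnormalized state of $\bF$ that accompanies $(a,b)$ when $N=i$. It is the left side of~\eqref{eq:factor}, so
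\[
Q_{ab}:=\sigma^{-1/2}\tau_{ab}\,\sigma^{-1/2}=w_0(a,b)\,\Id+\big(w_1(a,b)-w_0(a,b)\big)P_i .
\]
By Lemma~\ref{lem:HJPW} we can write $\tau_{ab}=\bigoplus_j\tau^L_{j,a}\otimes\tau^R_{j,b}$. Summing over $a,b$ shows that $\sigma$ is a product on each block. Hence $Q_{ab}=\bigoplus_j Q^L_{j,a}\otimes Q^R_{j,b}$, with $\sum_aQ^L_{j,a}=\Id$ and $\sum_bQ^R_{j,b}=\Id$. In particular,
\[
Q_{++}=(Q_{++}+Q_{+-})(Q_{++}+Q_{-+}),\qquad\text{that is,}\qquad \frac9{64}\Id+\frac14P_i=\Big(\frac38\Id+\frac14P_i\Big)^2 .
\]
This simplifies to $P_i^2=P_i$. So $\alpha d=\sum_i\tr P_i$ is an integer. Thus $\alpha$ is rational and its denominator divides $d$.
\end{proof}

The theorem can be restated in the form of Problem~3 of~\cite{BG}. Let $Y'$ consist of an independent fair coin together with $X$ or $Y$, as the coin selects. Let $Z'$ consist of such a coin together with $(X,Y)$ or nothing. Then
\[
I(X;Y|\bF)=I(X;Y)-2\big[I(\bF;Y')-I(\bF;Z')\big].
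\]
For $\alpha=\sqrt2$ we obtain a fixed classical law on five input letters for which the supremum of $I(\bF;Y')-I(\bF;Z')$ is not attained in finite dimension. Attainment for a fixed law was left open in~\cite{Stav}.

\section{Conclusion}
We found the secret key capacity of a class of classical sources by conditioning on a quantum register. On some of these sources the Gohari--Anantharam bound exceeds the capacity by an arbitrarily large factor, whatever the alphabet of the auxiliary receiver and whatever the block length. Quantum auxiliary registers, and the lack of dimension bounds for them, therefore matter within classical information theory.

Our lower bounds concern $\Bci$ and the bounds that it improves upon. They do not exclude a classical converse of a different kind for the same sources, and we do not claim that $\Bq$ is tight in general. Two questions seem natural. First, is there a single finite source with $\SK(p)=0$ and $\Bci(p)>0$? Our examples approach this situation only as their alphabets grow. Second, auxiliary receivers also yield outer bounds for broadcast, interference and relay channels~\cite{GN}. It would be interesting to know whether quantum registers improve those bounds as well.

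\appendix
\vspace{.4in}
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Some useful lemmas}\label{app:known}
We collect the published results used in the proofs.

\begin{lemma}[\cite{Maurer,AC}]\label{lem:achieve}
If $S$ is a function of $X$ and $T$ is a function of $Y$, then $\SK(p)\ge I(S;T)-I(S;Z)$.
\end{lemma}

\begin{lemma}[\cite{AF}]\label{lem:AF}
Let two states of $X\bF$ be at trace-norm distance $\delta\le1$. Then their conditional entropies $H(X|\bF)$ differ by at most $4\delta\log|\mathcal X|+2h(\delta)$, where $\mathcal X$ is the alphabet of $X$ and $h$ is the binary entropy function.
\end{lemma}

\begin{lemma}[\cite{HJPW}]\label{lem:HJPW}
Let $A,B$ be classical, and suppose that the state $\sum_{a,b}|ab\rangle\langle ab|\otimes\tau_{ab}$ of $AB\bF$ has $I(A;B|\bF)=0$. Then the support of the state of $\bF$ has a decomposition $\bigoplus_j\bF_j^L\otimes\bF_j^R$ in which $\tau_{ab}=\bigoplus_j\tau^L_{j,a}\otimes\tau^R_{j,b}$, for some positive semidefinite operators $\tau^L_{j,a}$ and $\tau^R_{j,b}$.
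\end{lemma}

\begin{lemma}[\cite{KRS}; see also \cite{DPP}]\label{lem:KRS}
For every rational $\alpha$ with $\frac{5-\sqrt5}2\le\alpha\le\frac{5+\sqrt5}2$, there are five orthogonal projections on a non-zero space of finite dimension whose sum is $\alpha\Id$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:quantum}}\label{app:converse}
Fix a channel $Z\to\bF$ and a protocol of block length $n$, and generate $\bF^n$ from $Z^n$ letter by letter. Let $\tilde X$ and $\tilde Y$ be the observations of Alice and Bob together with their private randomness. Then $I(\tilde X;\tilde Y|\bF^n)=nI(X;Y|\bF)$.

Given the earlier messages, each message is a function of $\tilde X$ alone or of $\tilde Y$ alone. By~\eqref{eq:chain}, adding it to the conditioning does not increase the conditional mutual information. Given the transcript $\Theta$, the keys are functions of $\tilde X$ and $\tilde Y$ respectively. Therefore
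\begin{align*}
nI(X;Y|\bF)\ \ge\ I(\tilde X;\tilde Y|\bF^n\Theta)\ &\ge\ I(K_A;K_B|\bF^n\Theta)\\
&=\ H(K_A|\bF^n\Theta)-H(K_A|K_B\bF^n\Theta)\\
&\ge\ H(K_A|Z^n\Theta)-H(K_A|K_B).
\end{align*}
The last step uses data processing and strong subadditivity. By the secrecy condition and Fano's inequality, the right side is $H(K_A)-o(n)$. Hence every achievable rate is at most $I(X;Y|\bF)$.

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
Put $R=I(S;T)=\frac12\log k$. Theorem~\ref{thm:main}(a) gives $\SK(p)=\Bq(p)=R$. For $(3,3/2)$ the three projections in the Example have equal traces, so the register constructed in that proof is one qubit.

Suppose that $\Bci(p)\le R$. Then there is a sequence of block lengths $n$ and classical receivers $J$ with
\begin{equation}\label{eq:assume}
I(X^n;Y^n|J)+\Delta_n(J)\le n(R+\epsilon),\qquad \epsilon\to0 .
\end{equation}
All limits below are taken along this sequence. We use the identity
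\begin{equation}\label{eq:identity}
I(S;T|W)=I(S;T)-I(ST;W)+I(S;W|T)+I(T;W|S).
\end{equation}

\medskip\noindent
\textbf{The penalty is sublinear:}
The labels are independent of $Z^n$, so $I(S^nT^n;J)\le\Delta_n(J)$. Combine~\eqref{eq:assume} with $I(X^n;Y^n|J)\ge I(S^n;T^n|J)$ and with~\eqref{eq:identity} for blocks. This gives
\begin{equation}\label{eq:three}
\big[\Delta_n(J)-I(S^nT^n;J)\big]+I(S^n;J|T^n)+I(T^n;J|S^n)\le n\epsilon ,
\end{equation}
where all three terms are non-negative.

Let $L$ be independent and uniform on $[n]$. Set $(S,T)=(S_L,T_L)$ and $W=(L,J,S^{L-1},T^{L-1})$. Then $nI(ST;W)=I(S^nT^n;J)$, and
\[
I(S^n;J|T^n)=\sum_{\ell}I\big(S_\ell;JS^{\ell-1}T_{[n]\setminus\{\ell\}}\,\big|\,T_\ell\big)\ \ge\ nI(S;W|T).
\]
The same holds with the two labels exchanged. Hence $I(S;W|T)+I(T;W|S)\le\epsilon$.

For a distribution $q$ on the support of $p_{ST}$, define
\[
\phi(q)=\big[D(q\|p_{ST})-D(q_S\|p_S)\big]+\big[D(q\|p_{ST})-D(q_T\|p_T)\big].
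\]
This function is continuous and non-negative. If it vanishes, then $q(s,t)/p(s,t)$ depends only on $s$, and also only on $t$. The support is a connected bipartite graph, since the erasure symbol is adjacent to every $t$. So $\phi$ vanishes only at $p_{ST}$. By compactness, for each $\eta>0$ there is a constant $\kappa_\eta$ such that $D(q\|p_{ST})\le\eta+\kappa_\eta\phi(q)$ for all $q$. Averaging over the conditional laws given $W$, we get
\[
I(ST;W)\le\eta+\kappa_\eta\big[I(T;W|S)+I(S;W|T)\big]\le\eta+\kappa_\eta\epsilon .
\]
Thus $\frac1nI(S^nT^n;J)\to0$, and~\eqref{eq:three} implies $\frac1n\Delta_n(J)\to0$.

\medskip\noindent
\textbf{The conditional mutual information is too large:}
Take $W_j$ from Lemma~\ref{lem:single}, and put $d_j=\Delta_n(J)/(n-j+1)$. Inequality~\eqref{eq:single2} with $U$ constant and $V=(S,T)$ gives $I(ST;W_j)\le d_j$. So $I(S;T|W_j)\ge R-d_j$ by~\eqref{eq:identity}.

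Next let $U$ be the indicator that $X$ is not erased. Let $V$ equal $V^{(l)}$ when $U=1$, and be constant otherwise. Then $I(V;Z|U)=0$, and~\eqref{eq:single2} gives $I(V^{(l)};W_j|U=1)\le2d_j$ for $l=1,2$. Applying Lemma~\ref{lem:obstruction} conditionally on $U=1$,
\[
I(X;Y|STW_j)=\tfrac12 I(A;B|NW_j,U=1)\ \ge\ \tfrac12c_{k,\alpha}-d_j .
\]
By~\eqref{eq:chain}, it follows that $I(X;Y|W_j)\ge R+\frac12c_{k,\alpha}-2d_j$.

Fix $\beta\in(0,1)$. At least $(1-\beta)n$ indices $j$ satisfy $n-j+1\ge\beta n$, and for these $d_j\le\Delta_n(J)/(\beta n)\to0$. Summing over them and using~\eqref{eq:single1} and~\eqref{eq:assume}, we find in the limit that
\[
R\ \ge\ (1-\beta)\big(R+\tfrac12c_{k,\alpha}\big).
\]
This is false for small $\beta$. Hence $\Bci(p)>R$.

\end{document}
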